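\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\vol}{\operatorname{vol}}

\title{A Few Label Comparisons Are Worth an Argmax,\\ However Many Labels There Are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An annotator who cannot pick the best of $k$ labels can often say which of two is better. A tournament turns $k-1$ such comparisons into one label, which is useless when the labels are texts or other structured objects. We show that for linear scores the dependence on $k$ can be removed, with no assumption on the distribution or on the label sets. Suppose there are $D$ features, and count a prediction as a mistake if its score is at least $\gamma$ below the best. We give an online learner that makes $O(D\log(D/\gamma))$ mistakes, as if it were told the best label, while asking an amortized $\operatorname{polylog}(D/\gamma)$ comparisons per example. Consequently $(D/\epsilon)\operatorname{polylog}(D/\gamma)$ comparisons suffice for error $\epsilon$ under any distribution, which is optimal up to the logarithmic factor. The proof rests on a dimension-free bound, for log-concave measures, on how many members of a sorted list could plausibly have been on top. We also show that the dependence on $\gamma$ cannot be dropped: without it, tournaments are essentially optimal. Finally, a single comparison per example gives total score regret $O(D\log T)$ over $T$ examples.
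\end{abstract}

\section{Introduction}

In many prediction tasks the possible outputs are far too numerous to inspect. Nobody can name the best summary of a document, but most readers can choose between two summaries. For this reason reward models are trained from \emph{label comparisons}, in which the annotator sees one input and two candidate labels \cite{stiennon}. The more traditional \emph{argmax query}, which returns the best label, is not available.

Yona, Moran, Elidan and Globerson \cite{yona} asked how much this weaker supervision costs. With $k$ labels, a tournament simulates an argmax query at a cost of $k-1$ comparisons. They showed that the factor $k$ can be avoided for linear classifiers on the line, where each class borders on at most two others. In higher dimensions their method needs the graph of neighboring classes to be sparse and known. It also spends at least one comparison per class, so it cannot reach the motivating case in which $k$ is astronomically large.

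We ask the same question for general linear scores: label $y$ for input $x$ has score $\ip{\ws}{\phi(x,y)}$, where $\phi(x,y)\in\R^D$ is known and $\ws$ is not. This covers multiclass linear classifiers in every dimension, structured prediction, and linear reward heads on fixed embeddings. About $D/\epsilon$ argmax labels are needed to reach error $\epsilon$ \cite{daniely}. How many comparisons are needed?

Our first result is negative. For $k$-class linear classifiers in $\R^d$ with $d\ge3$, an active learner may need $\Omega(k^2d/\epsilon)$ comparisons, so tournaments are essentially optimal. The same construction extends the passive lower bound of \cite{yona} to higher dimensions, a question left open there. The construction is fragile, however. It places the $k$ classes on $k$ different scales, and so it requires the learner to tell apart scores that are exponentially close.

Our main result shows that this is the only obstacle. Count a prediction as a mistake when its score is at least $\gamma$ below the best. Then \emph{the factor $k-1$ can be replaced by $\operatorname{polylog}(D/\gamma)$}, whatever the number of labels, and even when an adversary chooses the inputs. If the best label leads by a margin $\gamma$, this is a statement about the usual 0-1 loss. No margin is required among the other labels, and the annotator may answer arbitrarily on labels whose scores are very close.

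This cannot be achieved by a better tournament. Finding the best label of one input from scratch can take $\Omega(\min\{k,D\})$ comparisons: let the labels be orthogonal vectors and let $\ws$ point at a random one of them. The saving comes from amortization. We show that if a better label takes about $m$ comparisons to find, then finding it shrinks the volume of consistent weight vectors by a factor $e^{\tilde\Omega(m)}$. Long searches are therefore informative in proportion to their length, and it is enough to run one of length about $m$ with probability $1/m$.

Lastly, when the loss is the score gap itself, we give a simpler algorithm that asks at most one comparison per example and has total regret $O(D\log T)$. All our bounds concern the number of comparisons. We make no claim about running time.

\section{Related Work}

\paragraph{Maxing from pairwise comparisons.}
Cohen-Addad et al.\ \cite{cohenaddad} optimize an unknown linear function over a family $Y\subseteq\{0,1\}^n$ by comparing its members. They use $\tilde O(n^2)$ comparisons for arbitrary weights, and $O(nB\log(nB))$ for integer weights of magnitude at most $B$. Their problem is the one-input case of ours. For it we obtain $O(n\log^5(nB))$, an exponential improvement in the dependence on $B$. Running any optimizer separately on $D/\epsilon$ examples would cost order $D^2/\epsilon$ or more.

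\paragraph{Active learning with rich supervision.}
The closest technique is the inference dimension of Kane, Lovett, Moran and Zhang \cite{klmz}, which also underlies \cite{cohenaddad}. We borrow its loop of sampling, sorting and eliminating. Those works eliminate only what is logically implied, and their sample size grows with the dimension. We eliminate what is merely unlikely, and Lemma~\ref{lem:chain} gives a sample size that does not depend on the dimension. Note also that \cite{klmz} compares different inputs and that \cite{hklm} queries synthetic inputs. We allow neither.

\paragraph{Learning from the best label or from counterexamples.}
Predicting with the centroid of the consistent weights is a classical cutting-plane method \cite{maass}. With argmax feedback, score regret $O(D\log T)$ was obtained in \cite{gollapudi,sakaue}. Theorem~\ref{thm:one} attains this rate from one comparison per round, though not the horizon-free bounds that are also known for argmax feedback \cite{gollapudi}. Alon, Moran and Moran \cite{amm} learn rankings from a teacher who points out a misordered pair. In our setting the learner has to find such a pair itself.

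\paragraph{Dueling bandits.}
Linear contextual dueling bandits \cite{saha} and their query-efficient variants \cite{sekhari} assume that the winning probability is a known function of the score gap, as in the Bradley--Terry model. Comparisons then measure the gap, and regression applies. Our comparisons reveal only its sign.

\paragraph{Bandit and query feedback.}
Multiclass PAC learning from bandit feedback is characterized in \cite{hmms}, and more general query feedback is studied in \cite{hutton}. These works give bounds for abstract classes in terms of combinatorial dimensions. Ours use the geometry of the scores, including the order among labels that are not the best.

\section{Preliminaries}

\textbf{Linear scores.}
Each input $x$ comes with a finite set $Y_x$ of labels. We identify a label $y$ with its feature vector $\phi(x,y)$, so that $Y_x\subset\R^D$. We normalize so that $Y_x$ has diameter at most $1$ and $\ws$ lies in the Euclidean unit ball $\mathbb B$. The \emph{regret} of $y\in Y_x$ is $\max_{y'\in Y_x}\ip{\ws}{y'-y}$, and $y$ is a \emph{$\gamma$-mistake} if its regret is at least $\gamma$. The input has \emph{margin} $\gamma$ if all labels but one are $\gamma$-mistakes. We write $h_w(x)$ for the label maximizing $\ip wy$, with ties broken in a fixed way. Linear classifiers with $k$ classes on the unit ball of $\R^d$ are the case $\phi(x,y)=e_y\otimes x/\sqrt2$, with $D=kd$.

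\begin{definition}[Comparison oracle]
Given $x$ and $y,y'\in Y_x$, an oracle with \emph{tolerance} $\tau\ge0$ declares one of the two labels the winner. It must choose the label of higher score if $|\ip{\ws}{y-y'}|>\tau$. Otherwise it may answer arbitrarily, depending on all earlier queries.
\end{definition}

An exact oracle has every tolerance, so our upper bounds apply to it.

\medskip\noindent\textbf{Protocols.}
In the \emph{pool-based} protocol, the learner draws unlabeled inputs from a distribution $\mathcal D$, asks comparisons on these inputs, and outputs a predictor. Its \emph{$\gamma$-error} is the probability under $\mathcal D$ of a $\gamma$-mistake. In the \emph{online} protocol, $\ws$ is fixed and in each round an adversary who sees the past chooses an input. The learner predicts a label and may then ask comparisons on that input. It is never told whether the prediction was right.

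\medskip\noindent\textbf{Log-concave measures.}
We use the following standard facts. Items (a)--(c) are in \cite[Section 5]{lv}, and (d) follows from Pr\'ekopa's theorem \cite{prekopa}.

\begin{fact}\label{fact:lc}
Let $w$ be drawn from a probability measure $\nu$ on $\R^D$ with a log-concave density, and let $v\ne0$. Let $Z=\ip wv$ have mean $\mu$ and standard deviation $\sigma$. Then:
\begin{enumerate}
\item[(a)] $\Pr[|Z-\mu|\ge t\sigma]\le e^{1-t}$ for all $t\ge0$;
\item[(b)] the density of $Z$ is at most $1/\sigma$;
\item[(c)] $1/e\le\Pr[Z\ge\mu]\le1-1/e$;
\item[(d)] for every convex set $C$, the function $t\mapsto\ln\nu(C\cap\{Z\ge t\})$ is concave.
\end{enumerate}
\end{fact}

\section{Passive Learning and the Limits of Comparisons}

We begin with what comparisons cannot do. The construction combines Dasgupta's circle example \cite{dasgupta} with a separation of scales, in the spirit of the lower bounds in \cite{klmz}.

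\begin{theorem}\label{thm:lower}
Let $k\ge2$, $d\ge3$ and $\epsilon\le1/45$. There are a distribution on $\R^d$ and a family of $k$-class linear classifiers, each with margin $(\epsilon/k)^{2k}/\sqrt d$ on its support, with the following property. Every pool-based learner with expected 0-1 error at most $\epsilon$ on all targets in the family asks, on some target, an expected $\Omega(k^2d/\epsilon)$ exact comparisons. If each query instead returns the whole ranking of the classes, it needs $\Omega(kd/\epsilon)$ queries.
\end{theorem}

\begin{proof}
Let $k'=k-1$, $B=\lfloor d/3\rfloor$ and $N=\lfloor k'/(9\epsilon)\rfloor\ge5k'$. In each of $B$ disjoint blocks of three coordinates, place the $N$ points $(\cos\theta,\sin\theta,1)/\sqrt2$, where $\theta$ ranges over the multiples of $2\pi/N$. The distribution is uniform on these $BN$ points.

Put $\alpha=1-\cos(\pi/N)\ge2/N^2$ and $c_j=(\alpha/4)^j/\sqrt B$. Class $0$ has weight zero. For each class $j\in\{1,\dots,k'\}$ and each block $b$, choose independently a uniform \emph{hidden point} of that block, with angle $\theta_{jb}$. Give class $j$ the weights $c_j(\cos\theta_{jb},\sin\theta_{jb},-\cos(\pi/N))$ in block $b$. Then $\|\ws\|\le1$, and the score of class $j$ in block $b$ is
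\[
\tfrac12c_j\bigl(\cos(\theta-\theta_{jb})-\cos(\pi/N)\bigr).
\]
It is positive only at the hidden point, and its absolute value lies in $[\alpha c_j/2,c_j]=[2c_{j+1},c_j]$. Any two scores therefore differ by at least $c_k\ge(\epsilon/k)^{2k}/\sqrt d$. Moreover, a comparison is decided by the sign of the score of larger magnitude. So it is a \emph{test} of whether one point is the hidden point of one pair $(j,b)$, and a whole ranking is determined by $k'$ tests.

Suppose the learner makes $q\le Bk'N/8$ tests in expectation, without repetitions. Call $(j,b)$ \emph{resolved} once it has had a positive test or at least $N/2$ tests. A test of an unresolved pair is positive with probability at most $2/N$. Hence at most $2q/N+2q/N\le Bk'/2$ pairs are resolved in expectation.

Condition on the learner's view and fix an unresolved pair $(j,b)$. Its hidden point is uniform on at least $N/2$ points and independent of the other hidden points. If the learner predicts $j$ at two or more points of block $b$, one of these predictions is wrong. Otherwise, with probability at least $1-2k'/N\ge1/2$, the hidden point is neither predicted as $j$ nor hidden for another class. It then has label $j$ and is misclassified. Each misclassified point is counted at most twice, once for its predicted label and once for its true label. The expected error is thus at least $(Bk'/8)/(BN)>\epsilon$.

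So more than $Bk'N/8=\Omega(k^2d/\epsilon)$ tests are needed, and more than $BN/8=\Omega(kd/\epsilon)$ rankings.
\end{proof}

Since $\tilde O(kd/\epsilon)$ argmax labels suffice \cite{daniely}, whole rankings do not help a passive learner, and tournaments are optimal for an active one, in both cases up to logarithms. Taking $k=2$ also shows that $\Omega(D/\epsilon)$ comparisons are needed when $1/\gamma$ is only polynomial in $D/\epsilon$.

\medskip\noindent\emph{Remark.}
Nonlinear scores can force a tournament even at constant margin. Take as labels $k$ unit vectors $v_1,\dots,v_k$ in $O(\log k)$ dimensions with pairwise inner products at most $1/2$. Let the score of $y$ be the single neuron $\max\{0,\ip{v_j}{y}-1/2\}$, for a random $j$. Every comparison not involving $v_j$ is a tie, so $\Omega(k)$ comparisons are needed. The results below therefore do not extend to general neural networks.

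\section{Active Learning}

In Theorem~\ref{thm:lower}, $\log(1/\gamma)$ is about $k$. Our main result shows that the cost of comparisons is governed by this logarithm and not by $k$. Throughout this section $\gamma\in(0,1]$, $c>0$ is a sufficiently small absolute constant, and
\[
\tau=c\,(\gamma/D)^5,\qquad L=\ln(2/\tau)=\Theta(\log(2D/\gamma)),\qquad\Lambda=DL .
\]
The oracle has tolerance $\tau$.

\begin{theorem}\label{thm:main}
On every sequence of $T$ inputs, with label sets of any size, Algorithm 1 makes at most $2.5\,DL$ $\gamma$-mistakes and asks $O(TL^5+DL)$ comparisons, both in expectation. In each round it predicts with some $h_w$.
\end{theorem}

For $\gamma\le1/D$, order $DL$ mistakes are unavoidable even with argmax feedback, because the adversary can run a binary search in each of $\lfloor D/2\rfloor$ orthogonal planes. The theorem and its proof have the following consequences.

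\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] Under every distribution, a pool-based learner reaches expected $\gamma$-error $\epsilon$ with an expected $O(DL^6/\epsilon)$ comparisons.
\item[(ii)] For a single input, a label of regret less than $\gamma$ can always be found, with an expected $O(DL^5)$ comparisons. In particular, if $Y\subseteq\{0,1\}^n$ and the weights are integers in $[-B,B]$, an exact optimum is found with an expected $O(n\log^5(2nB))$ comparisons.
\end{enumerate}
\end{corollary}

For $k$-class linear classifiers with any inverse-polynomial margin, (i) gives $\tilde O(kd/\epsilon)$ comparisons, where tournaments use $\tilde O(k^2d/\epsilon)$. Appendix~\ref{app:dis} shows that the bound improves to $\tilde O(\theta D)$ when the argmax classifiers have disagreement coefficient $\theta$. So the usual savings of disagreement-based active learning also carry over without the factor $k$.

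\subsection{Reducing the number of labels}

The learner maintains a convex set $K$, initially $\mathbb B$. Whenever $y$ wins against $y'$, it intersects $K$ with $\{w:\ip w{y-y'}\ge-2\tau\}$. Define the \emph{core}
\[
Q=(1-\tau/2)\ws+(\tau/2)\mathbb B\subseteq\mathbb B .
\]
It contains $\ws$, and each of its points is within distance $\tau$ of $\ws$. Hence $Q\subseteq K$ at all times. Also $\vol Q=e^{-\Lambda}\vol\mathbb B$, so $\ln\vol K$ decreases by at most $\Lambda$ over the whole run.

\begin{definition}[Splitting pair]
Labels $y,y'$ \emph{split} a probability measure $\rho$ if each of the events $\ip w{y-y'}>2\tau$ and $\ip w{y-y'}<-2\tau$ has probability at least $1/4$.
\end{definition}

Comparing a splitting pair removes a quarter of the mass, whatever the answer. When no pair splits, labels with close predicted scores have close true scores.

\begin{lemma}\label{lem:curve}
Let $\rho$ be a probability measure with a log-concave density and mean $\bar w$, and suppose $\rho(Q)\ge e^{-A}$ with $A\ge1$. Let $y,y'$ be labels that do not split $\rho$. Put $\mu=\ip{\bar w}{y-y'}$, and let $\sigma$ be the standard deviation of $\ip w{y-y'}$. Then
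\[
\sigma\le9(|\mu|+2\tau)\qquad\text{and}\qquad|\ip{\ws}{y-y'}|\le28A\,(|\mu|+2\tau).
\]
\end{lemma}

\begin{proof}
Assume $y\neq y'$. By Fact~\ref{fact:lc}(b,c), each of the two events in the definition has probability at least $1/e-(|\mu|+2\tau)/\sigma$. Since $1/e-1/9>1/4$, the first bound follows. By Fact~\ref{fact:lc}(a), some $w\in Q$ satisfies $|\ip w{y-y'}-\mu|\le(A+2)\sigma$. Hence $|\ip{\ws}{y-y'}|\le|\mu|+(A+2)\sigma+\tau$, which gives the second bound.
\end{proof}

This will leave at most $2/\tau$ relevant labels. That is still far too many to compare with the prediction, and $\ws$ may be an atypical point of $K$ under which any one of them is the best.

\subsection{Few labels threaten a sorted list}

In this subsection, fix numbers $\zeta\in(0,1]$, $\kappa\ge0$ and $m\ge1$, and a probability measure $\nu$ on $\mathbb B$ with a log-concave density. Let $J=\lceil\log_2(4/\zeta)\rceil$.

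\begin{definition}[Threat]
For a sequence of labels $s=(y_0,\dots,y_j)$, let
\[
C(s)=\{w:\ip w{y_{i-1}-y_i}\ge-\kappa\text{ for }1\le i\le j\}.
\]
A label $y$ \emph{threatens} $s$ if $\nu\bigl(C(s)\cap\{w:\ip w{y-y_0}\ge\zeta\}\bigr)\ge e^{-m}$.
\end{definition}

Thus $y$ is a threat if it is not too unlikely that $s$ is sorted and yet $y$ beats its head. The next lemma is the heart of the paper.

\begin{lemma}\label{lem:chain}
Suppose that $2r\kappa\le\zeta$ and that $y_i$ threatens $(y_0,\dots,y_{i-1})$ for each $i=1,\dots,r$. Then
\[
r\le181\,J\,(m+\ln J).
\]
\end{lemma}

\begin{proof}
Write $Z_i(w)=\ip w{y_i-y_{i-1}}$ and $X_i=|Z_1|+\dots+|Z_i|$, with $X_0=0$. Each $X_i$ is convex in $w$. Let $A_i$ be the event, of mass at least $e^{-m}$, that makes $y_i$ a threat.

Take $w\in A_i$ and put $G=\ip w{y_0-y_{i-1}}$. Since $Z_l\le\kappa$ for $l<i$, we have $X_{i-1}\le G+2r\kappa\le G+\zeta$ and $G\ge-r\kappa\ge-\zeta/2$. Also $Z_i\ge G+\zeta$. Therefore
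\begin{equation}\label{eq:jump}
\max\{X_{i-1},\zeta/2\}\le Z_i\le1\qquad\text{on }A_i .
\end{equation}

Let $n=m+\ln J$. The $J$ intervals $[t,2t)$ with $t\in\{1,\frac12,\dots,2^{1-J}\}$ cover $[\zeta/2,1]$. So we can assign to each $i$ a scale $t$ for which $A_i'=A_i\cap\{t\le Z_i<2t\}$ has mass at least $e^{-n}$. Fix a scale $t$, and consider the nonincreasing sequence
\[
\Phi_i=\E_\nu\, e^{-nX_i/t},\qquad\Phi_0=1 .
\]
We claim that every index $i$ of scale $t$ satisfies
\begin{equation}\label{eq:phi}
\Phi_{i-1}\ge e^{-3n}\qquad\text{and}\qquad\Phi_i\le e^{-1/60}\,\Phi_{i-1}.
\end{equation}
Then each scale has at most $180n+1\le181n$ indices, which proves the lemma.

By \eqref{eq:jump}, $X_{i-1}<2t$ on $A_i'$. So $A_i'$ alone contributes at least $e^{-3n}$ to $\Phi_{i-1}$, which is the first half of \eqref{eq:phi}. Let $\nu'$ be the probability measure with density $e^{-nX_{i-1}/t}/\Phi_{i-1}$ with respect to $\nu$. It is log-concave, and $\nu'(Z_i\ge t)\ge\nu'(A_i')\ge e^{-3n}$ because $\Phi_{i-1}\le1$.

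Put $u=t/(12n)$. We show that $\nu'(|Z_i|\ge u)\ge1/4$. Suppose not, and let $\mu,\sigma$ be the mean and standard deviation of $Z_i$ under $\nu'$. Fact~\ref{fact:lc}(c) gives $|\mu|\le u$. Fact~\ref{fact:lc}(b) gives $2u/\sigma\ge3/4$, that is, $\sigma\le8u/3$. Fact~\ref{fact:lc}(a) then gives
\[
t\le|\mu|+(3n+1)\sigma\le(8n+11/3)\,u<12nu=t,
\]
a contradiction. Hence
\[
\Phi_i/\Phi_{i-1}=\E_{\nu'}\,e^{-n|Z_i|/t}\le1-\tfrac14(1-e^{-1/12})\le e^{-1/60}.\qedhere
\]
\end{proof}

\subsection{The algorithm}

We now fix the parameters. Let $\zeta=\gamma/(200\Lambda^2)$, with $J$ as above. The \emph{levels} are $m=1,2,4,\dots,M$, where $M$ is the least power of two that is at least $\Lambda$. As $c$ is small we have $\Lambda\ge4$, so there are at most $\Lambda$ levels. Let $r_m=\lceil181J(m+\ln J)\rceil$, and let $R_m$ be the least positive integer $R$ with
\begin{equation}\label{eq:R}
(R+1)^{r_m+2}\,2^{-(R-r_m-1)}\le\tfrac12 .
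\end{equation}
Finally, put
\[
H=(\lfloor\log_2(2/\tau)\rfloor+1)\sum_mR_m,\qquad\kappa=2H\tau .
\]
With constants independent of $c$, we have $J=O(L)$, $R_m=O(r_m\log r_m)=O((m+\log L)L^2)$, and $\Lambda\le H=O(DL^4)$. Hence $H^2\tau/\zeta=O(D^4L^{10}\tau/\gamma)=O(\tau^{1/5}L^{10})$. Since $\tau\le c$, choosing $c$ small ensures
\begin{equation}\label{eq:small}
2H\kappa\le\zeta,\qquad\text{and so}\qquad\kappa+\tau\le\zeta\quad\text{and}\quad84\Lambda\tau\le21\zeta .
\end{equation}

To \emph{sort} $R$ labels we use binary insertion, at a cost of $O(R\log R)$ comparisons. Even if the answers are inconsistent, every label in the output has won a comparison against its immediate successor.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: one round, on input $x$.} The set $K$ is updated after every comparison.
\begin{enumerate}
\item Let $\nu$ be the uniform measure on the current $K$; it stays fixed during the round. Predict $\hat y=h_{\bar w}(x)$, where $\bar w$ is the mean of $\nu$.
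\item While some pair in $Y_x$ splits the uniform measure on the current $K$, compare it.
\item Group the labels by their score under the centroid of the current $K$, into intervals of length $\tau$. Let $Y'$ contain one label from each group, so that $|Y'|\le2/\tau$.
\item Set the \emph{champion} $b\leftarrow\hat y$. For $m=1,2,4,\dots,M$:
\begin{enumerate}
\item Set $O\leftarrow Y'$. While $O\neq\emptyset$, make the following \emph{pass}.

Draw $R_m$ independent uniform labels from $O$, and sort them together with $b$, omitting duplicates. Let $b'$ be the first label of the sorted list, and let
\[
O'=\bigl\{y\in O:\ \nu\bigl(K\cap\{w:\ip w{y-b'}\ge\zeta\}\bigr)\ge e^{-m}\bigr\}.
\]
If $|O'|\le|O|/2$, \emph{accept} the pass and set $(b,O)\leftarrow(b',O')$.
\item With probability $1/2$, end the round.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

Each level has at most $\lfloor\log_2(2/\tau)\rfloor+1$ accepted passes. So if $a$ is a champion and $b$ is the same or a later champion of that round, a sequence of at most $H$ wins leads from $b$ to $a$. From the moment $b$ becomes champion,
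\begin{equation}\label{eq:champ}
\ip w{b-a}\ge-\kappa\qquad\text{for all }w\in K,\text{ and in particular for }w=\ws .
\end{equation}

\begin{lemma}\label{lem:cost}
Given the past, each pass is accepted with probability at least $1/2$. Hence level $m$, if reached, asks $O((m+\log L)L^4)$ comparisons in expectation.
\end{lemma}

\begin{proof}
We use a sample compression argument \cite{lw}. Start with $s=(b')$, go down the sorted list, and append each label that threatens the current $s$. At most $R_m\le H$ labels are appended, so Lemma~\ref{lem:chain} applies by \eqref{eq:small}. It shows that the final $s$ has at most $r_m+1$ members.

No sampled label threatens the final $s$. A skipped label does not, because appending labels only shrinks $C(s)$. A member $y$ of $s$ does not, because $\ip w{y-b'}\le H\kappa<\zeta$ on $C(s)$. Also $K\subseteq C(s)$, since consecutive members of $s$ are linked by at most $H$ wins. So every label of $O'$ threatens $s$.

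The sequence $s$ is specified by at most $r_m+1$ indices, each pointing to $b$ or to one of the $R_m$ draws. There are at most $(R_m+1)^{r_m+2}$ such index sequences. Fix one and condition on the draws it uses. If more than half of $O$ threatens the resulting sequence, then the other draws all miss these threats with probability at most $2^{-(R_m-r_m-1)}$. By \eqref{eq:R} and a union bound, $|O'|>|O|/2$ has probability at most $1/2$.

A level therefore has $O(L)$ passes in expectation, each of cost $O(R_m\log R_m)=O((m+\log L)L^3)$.
\end{proof}

It remains to show that mistakes shrink $K$. The difficulty is that the algorithm bounds the probability that a label is better by $\zeta$, whereas a win shows only that it is not much worse. Concavity bridges this gap.

\begin{lemma}\label{lem:progress}
Suppose that $\hat y$ is a $\gamma$-mistake and that all levels are run. Then for some level $m$, we have $\nu(K)\le e^{-0.4m}$ at the end of that level. Whether or not $\hat y$ is a mistake, the champion after level $M$ has regret at most $\gamma/2$.
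\end{lemma}

\begin{proof}
By Lemma~\ref{lem:curve} with $A=\Lambda$, some $y^\star\in Y'$ has regret at most $84\Lambda\tau$. At level $M$ it leaves $O$ in an accepted pass, with new champion $a$, say. Since $Q\subseteq K$ and $\nu(Q)\ge e^{-\Lambda}\ge e^{-M}$, some $w\in Q$ has $\ip w{y^\star-a}<\zeta$. By \eqref{eq:champ} and \eqref{eq:small}, the final champion has regret at most
\[
84\Lambda\tau+\zeta+\tau+\kappa\le23\zeta\le\gamma/2 .
\]

Now let $\hat y$ be a $\gamma$-mistake. The true score of the champion rises by at least $\gamma/2$ in total, and so by at least $\gamma/(2\Lambda)$ during some level $m$. Let $y\in Y'$ be the champion at the end of that level. We define an earlier champion $a$ and a convex set $K_0\supseteq Q$.
\begin{itemize}
\item If $m\ge2$, consider the accepted pass of level $m/2$ in which $y$ left $O$. Let $a$ and $K_0$ be the champion and the set $K$ right after this pass.
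\item If $m=1$, let $a=\hat y$ and let $K_0$ be the set $K$ at the start of the round.
\end{itemize}
The function
\[
f(t)=\ln\nu\bigl(K_0\cap\{w:\ip w{y-a}\ge t\}\bigr)
\]
is nonpositive, and it is concave by Fact~\ref{fact:lc}(d). If $m\ge2$, then $f(\zeta)<-m/2$ because $y$ left $O$. If $m=1$, then $\ip{\bar w}{y-\hat y}\le0$, so $f(\zeta)\le\ln(1-1/e)$ by Fact~\ref{fact:lc}(c). In both cases $f(\zeta)\le-0.45m$.

By \eqref{eq:champ}, every $w\in Q$ has $\ip w{y-a}\ge\gamma/(2\Lambda)-\kappa-\tau\ge\beta$, where $\beta=\gamma/(4\Lambda)$. Hence $f(\beta)\ge-\Lambda$. Write $\zeta=(1-\lambda)(-\kappa)+\lambda\beta$, where $0<\lambda\le2\zeta/\beta=1/(25\Lambda)$. Concavity gives
\[
f(\zeta)\ge(1-\lambda)f(-\kappa)+\lambda f(\beta)\ge f(-\kappa)-0.04,
\]
so $f(-\kappa)\le-0.4m$. By \eqref{eq:champ}, at the end of level $m$ we have $K\subseteq K_0\cap\{w:\ip w{y-a}\ge-\kappa\}$. The lemma follows.
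\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the past and on an input for which $\hat y$ is a $\gamma$-mistake. Generate the round by first running all levels, and then cutting the run short with the independent coins of step 4(b). The level $m$ given by Lemma~\ref{lem:progress} does not depend on these coins, and it survives the cut with probability $1/m$. So $\ln\vol K$ decreases by at least $0.4$ in expectation. It never increases, and its total decrease is at most $\Lambda$. The expected number of mistakes is therefore at most $2.5\Lambda$.

Each comparison in step 2 removes a quarter of the volume, so there are $O(\Lambda)$ of them over all rounds. By Lemma~\ref{lem:cost}, the expected cost of step 4 in one round is
\[
\sum_m\frac1m\cdot O\bigl((m+\log L)L^4\bigr)=O(L^5),
\]
since there are $O(\log\Lambda)=O(L)$ levels.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
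For (i), run Algorithm 1 on $T=\lceil2.5\Lambda/\epsilon\rceil$ independent inputs, and output the predictor $h_{\bar w}$ of a uniformly random round. The predictor of a round is independent of that round's input, so the expected $\gamma$-error is at most $2.5\Lambda/T\le\epsilon$.

For (ii), run one round through all its levels and output the champion. It is correct by Lemma~\ref{lem:progress}, and the expected cost is $O(\Lambda L^4)$ by Lemma~\ref{lem:cost}. In the Boolean case, divide the labels by $\sqrt n$ and the weights by $B\sqrt n$, and take $\gamma=1/(nB)$.
\end{proof}

\section{An Algorithm with One Comparison per Example}

In reward modeling the natural loss is the regret itself. For this loss, the overhead per example can be removed altogether.

\begin{theorem}\label{thm:one}
Let $T\ge2$, and let the oracle have tolerance $\tau=1/(2T^2)$. On every sequence of $T$ inputs, Algorithm 2 asks at most one comparison per round, and its predictions have expected total regret $O(D\log T)$.
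\end{theorem}

The example with orthogonal labels from the introduction shows that regret $\Omega(D)$ is unavoidable when $T\ge D$. Define the core $Q$ using the present $\tau$, and let $\Lambda=D\ln(2/\tau)$, $\delta=1/T$ and $\eta=1/360$. The algorithm keeps an unnormalized density $p$, initially the uniform probability density on $\mathbb B$. It rewards the weight vectors under which the predicted order is badly wrong, using importance weights as in \cite{auer}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 2: one round, on input $x$.}
\begin{enumerate}
\item Let $\rho$ be the normalization of $p$, with mean $\bar w$. Predict $y_0=h_{\bar w}(x)$.
\item If some pair splits $\rho$, compare it, and say $y$ wins against $y'$. Set $p$ to zero wherever $\ip w{y-y'}<-2\tau$, and end the round.
\item For $i=1,2,\dots$, let $y_i$ be the label of highest $\bar w$-score among those with $\ip{\bar w}{y_{i-1}-y_i}\ge\delta$, for as long as one exists. Put $Z_i(w)=\ip w{y_{i-1}-y_i}$ and $g_i=Z_i(\bar w)$. Note that $\sum_ig_i\le1$.
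\item Choose $i$ with probability $g_i$; with the remaining probability, do nothing. Compare $y_{i-1}$ with $y_i$. If $y_i$ wins, multiply $p(w)$ by $\mathbf 1[Z_i(w)\le2\tau]\;e^{-\eta Z_i(w)/g_i}$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Both updates keep $p$ log-concave. We compare the mass of the core with the total mass.

\emph{The core.} Step 2 does not change $p$ on $Q$. In the other rounds let $v_i=\max\{0,-Z_i(\ws)\}$. Define $\xi_t=\eta(v_i-2\tau)/g_i$ if index $i$ is chosen in round $t$, and $\xi_t=0$ if no index is chosen. If $y_i$ wins, then $Z_i(\ws)\le\tau$, so on $Q$ we have $Z_i\le2\tau$ and $-Z_i\ge v_i-2\tau$. If $y_i$ loses, then $v_i\le\tau$, so $\xi_t\le0$. In every case $p$ is multiplied on $Q$ by at least $e^{\xi_t}$. Since $\xi_t\ge-2\eta\tau/\delta\ge-1/T$, after any number of rounds
\begin{equation}\label{eq:core}
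\int_Qp\ \ge\ \exp\Bigl(-\Lambda+\sum_t\xi_t\Bigr)\ \ge\ e^{-\Lambda-1}.
\end{equation}

\emph{The total mass.} Step 2 multiplies $\int p$ by at most $3/4$. We show by induction that step 4 does not increase it. So far $\int p\le1$, so by \eqref{eq:core} Lemma~\ref{lem:curve} applies with $A=\Lambda+1$. As $g_i\ge\delta\ge2\tau$, the standard deviation of $Z_i$ is $\sigma\le18g_i$. Integrating the tail bound in Fact~\ref{fact:lc}(a) gives
\[
\E_\rho\,e^{-2\eta Z_i/g_i}\le\E_\rho\,e^{|Z_i-g_i|/(10\sigma)}\le1+e/9 .
\]
Also $\rho(Z_i\le2\tau)\le1-1/e$ by Fact~\ref{fact:lc}(c). By Cauchy--Schwarz, the update multiplies $\int p$ by at most $\sqrt{(1-1/e)(1+e/9)}<1$.

Let $S$ be the number of rounds that end in step 2. Combining $\int p\le(3/4)^S$ with \eqref{eq:core} gives $S=O(\Lambda)$ and $\sum_t\xi_t\le\Lambda$.

\emph{The regret.} Each of those $S$ rounds has regret at most $1$. In any other round, the $\bar w$-score of the best label is within $\delta$ of that of some $y_j$. By Lemma~\ref{lem:curve}, $y_j$ has regret at most $56(\Lambda+1)\delta$, and $\ip{\ws}{y_j-y_0}\le\sum_iv_i$. There are at most $1/\delta$ indices, so
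\[
\E[\xi_t\mid\text{past},x]=\eta\sum_i(v_i-2\tau)\ge\eta\Bigl(\sum_iv_i-\frac1T\Bigr).
\]
The expected total regret is therefore at most $\E S+56(\Lambda+1)+\Lambda/\eta+1=O(D\log T)$.
\end{proof}

\section{Conclusions}

For linear scores, comparisons are nearly as useful as argmax labels as soon as score differences below some resolution $\gamma$ are forgiven. This holds in every dimension, for every distribution and for label sets of any size, and it needs no neighborhood graph. If no difference is forgiven, or if the scores are nonlinear, the factor $k$ can be unavoidable.

Three questions remain open. First, we have not optimized the power of $\log(D/\gamma)$, and Theorem~\ref{thm:lower} shows only that some such factor is needed. Second, our algorithms inspect all labels and compute volumes, and it would be valuable to match their guarantees efficiently given only an optimizer over the labels. Third, independent annotation noise can be handled by repeating comparisons, but we do not know what happens when the annotator's errors are large and persistent.

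\appendix
\section{Distributions with a Small Disagreement Coefficient}\label{app:dis}

Let $h^\star=h_{\ws}$. For a set $V$ of predictors, let $\mathrm{DIS}(V)$ be the set of inputs on which they do not all agree. Following \cite{hanneke}, let $\theta\ge1$ satisfy
\[
\mathcal D\bigl(\mathrm{DIS}(\{h_w:\mathcal D(h_w\ne h^\star)\le r\})\bigr)\le\theta r\qquad\text{for all }r\ge\epsilon .
\]
This coefficient refers only to best labels, not to comparisons.

\begin{corollary}
Let $\epsilon\le1/2$. Suppose that $\mathcal D$ and $\theta$ are known, and that the inputs without margin $\gamma$ have probability at most $\epsilon/4$. Then an expected $O(\theta DL^6\log^2(1/\epsilon))$ comparisons suffice to reach 0-1 error $\epsilon$ with probability $7/8$, where $L$ and the tolerance are as in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Let $n=\lceil\log_2(1/\epsilon)\rceil$, and let $\hat h_0$ be arbitrary. Suppose $i<n$ and $\hat h_i$ has 0-1 error at most $2^{-i}$. Then $V=\{h_w:\mathcal D(h_w\ne\hat h_i)\le2^{-i}\}$ contains $h^\star$, and $U=\mathrm{DIS}(V)$ has probability at most $2\theta2^{-i}$. If $U$ is null, any member of $V$ has error zero and we stop.

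Otherwise apply Corollary~\ref{cor:main}(i) to $\mathcal D$ conditioned on $U$, with target error $1/(64\theta n)$. By Markov's inequality, the result has conditional $\gamma$-error at most $1/(8\theta)$, except with probability $1/(8n)$. Let $\hat h_{i+1}$ follow this predictor on $U$, and the common prediction of $V$ elsewhere. Its 0-1 error is then at most $2^{-i}/4+\epsilon/4\le2^{-i-1}$. There are $n$ stages, each costing an expected $O(\theta nDL^6)$ comparisons, and a union bound completes the proof.
\end{proof}

\end{document}
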